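# Exact low-power cost of prediction from rare observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** An autonomous memory that records rare observations of a switching environment stores predictive information $G$ of order at most $P/\Lambda$, where $P$ is the power in thermal units and $\Lambda=\ln(1/P)$. Dobrynin and Stroujkova recently established this order for a sample-and-hold sensor with positive sampling energy. For the same model, we determine the exact leading coefficient as $P\to0$ for every number of memory states, with or without a cap on transition rates. With three or more states, the optimum over all network topologies is approached by a linear cascade. With two states and readout from the memory alone, the information is quadratic in $P$ even for unbounded rates. When neither the rates nor the number of states are limited, we show that the minimum power per nat satisfies $KP/G=\Lambda+b\sqrt{\Lambda}+2\ln\Lambda+O(1)$, with explicit constants $K$ and $b\ge2\sqrt2$. The remainder is $O(\ln\Lambda)$ in the single case of a perfect sensor at zero prediction time. The square-root term is the cost of measuring the age of a record. The results also settle two open questions about the rate cap.

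## 1. Introduction.

Stochastic thermodynamics relates the information that a sensor holds about its environment to the work that it dissipates [1–3]. Dobrynin and Stroujkova [4] examined this relation when observations are much rarer than environmental changes. They proved that the largest predictive information $G_n^*(P)$ of an $n$-state memory with capped rates is $\Theta(P^2)$ for $n=2$ and $\Theta(P/\ln(1/P))$ for $n\ge3$. The constants in their upper and lower bounds do not match. They also asked whether the cap can be removed from the two-state bound, and from the logarithmic bound for a perfect sensor. To our knowledge, these are the strongest earlier results for the model. They leave open how much prediction a given power can buy, and which network delivers it.

We answer these questions in the low-power limit. Energy is measured in units of $k_BT$, time in units of the environmental correlation time, and $\Lambda=\ln(1/P)$. The sensor accuracy $0<\eta\le1$, prediction time $\tau\ge0$, sampling energy $E_s>0$ and rate cap $0<\kappa\le\infty$ are fixed. For readout from the memory alone, we obtain

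$$
G_n^*(P)=[1+o(1)]\times\begin{cases}C_2P^2,& n=2,\\ K_n\,P/\Lambda,& 3\le n\le\infty,\end{cases}\qquad P\to0. \tag{1}
$$

Here $G_\infty^*=\sup_nG_n^*$, so the number of states may depend on $P$. The constants are given in Eqs. (6)–(10). Since $\kappa=\infty$ and $\eta=1$ are allowed, the cap can be removed in both cases left open in Ref. [4].

For unbounded rates we also find the next two terms. If $\eta<1$ or $\tau>0$, then

$$
\frac{KP}{G_\infty^*(P)}=\Lambda+\frac{2A}{\sqrt K}\sqrt\Lambda+2\ln\Lambda+O(1),\qquad \kappa=\infty, \tag{2}
$$

where $K$ and $A$ are the integrals in Eq. (5). For $\eta=1$ and $\tau=0$, Eq. (2) holds with remainder $O(\ln\Lambda)$.

The square root arises because the value of a record depends on its age. An efficient memory therefore contains a timer, and precise timers dissipate, as expressed by the thermodynamic uncertainty relation [5–7]. A timer that uses work $w$ per record loses information of order $1/w$. Balancing this loss against the recording work $\Lambda$ gives $w\propto\sqrt\Lambda$.

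Our proofs start from the stationary equations and entropy balance of Ref. [4]. The use of resolvents and of a transient recording state also comes from that work. The bound on timing uses the inequality between currents and entropy production that underlies classical speed limits [8]. Cascades are known to minimize the relative variance of an absorption time [9] and have been optimized numerically as clocks [10]. Here we prove that they maximize a different quantity, the information in the instantaneous state.

## 2. Model and Results

We use the model of Ref. [4]. The environment $Y=\pm1$ flips at rate $\gamma$, and our units are $2\gamma=k_BT=1$. Observations arrive at Poisson rate $f$ and cost $E_s$ each. They overwrite a sensor $Z=\pm1$, which consequently flips at rate $f(1-\eta YZ)/2$. While $Z=z$, the memory $M$ jumps from $i$ to $j$ at rate $w^z_{ij}$. Each active transition has an active reverse, and total exit rates are at most $\kappa$. The case $\kappa=\infty$ permits arbitrary finite rates. The joint process is in its stationary distribution, which is assumed unique.

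With $a_z(i)=\Pr(Z=z,M=i)$, the power constraint is

$$
fE_s+P_m\le P,\qquad P_m=\sum_z\sum_{i\ne j}a_z(i)\,w_{ij}^z\ln\frac{w^z_{ij}}{w^z_{ji}}. \tag{3}
$$

The predictive information is $G=I(M_t;Y_{t+\tau})$, and $G_n^*(P)$ is its supremum over $f$ and all rates. We also treat joint readout, for which $G=I(Z_t,M_t;Y_{t+\tau})$.

Let $q=e^{-\tau}$. A readout state in which $Y$ has conditional mean $s$ contributes to $G$ its probability times

$$
\varphi(s)=\frac{1+qs}{2}\ln(1+qs)+\frac{1-qs}{2}\ln(1-qs). \tag{4}
$$

We call $s$ the bias of the state and define

$$
\begin{gathered}
\Psi(s)=\int_0^s\frac{\varphi(u)}u\,du,\qquad g(s)=\sqrt{\Psi''(s)}=\sqrt{\frac{-\ln(1-q^2s^2)}{2s^2}},\\
K=\Psi(\eta),\qquad A=\int_0^\eta g(s)\,ds .
\end{gathered} \tag{5}
$$

Thus $K=\int_0^\infty\varphi(\eta e^{-t})\,dt$ is the time-integrated information in an isolated observation of known age.

Consider first a record with initial bias $y$ that passes through $N$ consecutive states with mean lifetimes $t_1,\dots,t_N$. The $k$th state multiplies the bias by $1/(1+t_k)$. The best such cascade yields the integrated information

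$$
V_N(y)=\sup_{t_1,\dots,t_N\ge1/\kappa}\ \sum_{k=1}^Nt_k\,\varphi\!\left(\frac{y}{(1+t_1)\cdots(1+t_k)}\right). \tag{6}
$$

We prove that branches, cycles and backward transitions cannot improve on this value (Supplementary Material). Two further states are needed, one to wait for a sensor change and one to receive expired records. Leaving the waiting state multiplies the bias by at most $\rho=\kappa/(1+\kappa)$, with $\rho=1$ for $\kappa=\infty$. The coefficient in Eq. (1) is

$$
K_n=V_{n-2}(\rho\eta),\qquad
K_\infty=\lim_{n\to\infty}K_n=\begin{cases}\dfrac1\kappa\displaystyle\sum_{k\ge2}\varphi(\eta\rho^k),&\kappa<\infty,\\[2mm] K,&\kappa=\infty.\end{cases} \tag{7}
$$

With joint readout, the waiting state is itself informative. Then $G_n^*\sim V_{n-1}(\eta)P/\Lambda$ for all $2\le n\le\infty$, and the sum in Eq. (7) starts at $k=1$.

For two states read without the sensor, the optimization reduces to the probabilities $\pi_\pm$ of one state conditional on $Z=\pm1$:

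$$
C_2=\frac{q^2\eta^2}{2}\sup_{0<\pi_\pm<1}\left[\frac{m}{E_s+J/4}\cdot\frac12\sum_{z}\frac1{1+\max(\pi_z,1-\pi_z)/\kappa}\right]^2, \tag{8}
$$

where

$$
m=\frac{|\pi_+-\pi_-|}{\sqrt{(\pi_++\pi_-)(2-\pi_+-\pi_-)}},\qquad J=(\pi_+-\pi_-)\ln\frac{\pi_+(1-\pi_-)}{\pi_-(1-\pi_+)}. \tag{9}
$$

Without a cap, the supremum has the closed form

$$
C_2=\frac{q^2\eta^2}{2\left[\sqrt{E_s(1+E_s)}+\operatorname{arsinh}\sqrt{E_s}\,\right]^2},\qquad\kappa=\infty. \tag{10}
$$

Table 1 evaluates Eq. (7) at the parameters of Ref. [4]. The three-state design of that work drives three transitions per record with affinity close to $\Lambda$. Only one such transition is necessary. Removing the other two and optimizing the rates improves the coefficient fourfold at the same number of states.

**Table 1.** Limit of $G\Lambda/P$ for readout from the memory alone, with $\eta=0.5$ and $\tau=0.8$ in the present units.

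| Memory | Cap $\kappa$ | Limit |
|---|---|---|
| Three-state design of Ref. [4] | 5 | $1.09\times10^{-3}$ |
| Optimum with three states | 5 | $4.39\times10^{-3}$ |
| Optimum with any number of states | 5 | $7.99\times10^{-3}$ |
| Optimum with any number of states | $\infty$ | $1.27\times10^{-2}$ |

Equation (2) is attained by a reversible chain of $O(\Lambda)$ states in which the record drifts and diffuses. The chain spends $Ag$-weighted work along its length, totaling about $A\sqrt{\Lambda/K}$ per record, and loses a fraction of about $A/\sqrt{K\Lambda}$ of the information. The extra work and the lost information contribute equally to the square-root term. Since $g$ is increasing,

$$
K=\iint_{0<s<s'<\eta}g(s)^2\,ds\,ds'\le A^2/2,
$$

so the coefficient of $\sqrt\Lambda$ is at least $2\sqrt2$. For joint readout, Eq. (2) holds with $\tfrac32\ln\Lambda$ in place of $2\ln\Lambda$.

## 3. Conclusions.

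At low power, an optimal memory with three or more states pays $k_BT\ln(1/P)$ per record to leading order. The information obtained from that record is set by a cascade, and no other topology with the same number of states improves the leading coefficient. Neither the logarithmic law nor the quadratic two-state law depends on a rate cap.

When states and rates are unlimited, a memory can recover asymptotically all the information in each event that it records. It approaches this limit slowly, with a relative correction of order $1/\sqrt{\ln(1/P)}$, because it must also pay to keep track of the age of the record.

**Supplementary Material**

Complete proofs follow the references. Sections S1–S4 establish the logarithmic upper bounds, Section S5 treats two states, and Section S6 gives the matching constructions.

**Data Availability**

No data were generated. Table 1 is obtained from Eq. (7) and from the coefficients reported in Ref. [4].

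# Supplementary Material

## S1. Stationary equations and work accounting

**Notation.** Put $\epsilon=f/2$ and $L=\ln(1/f)$. Let $\iota=1$ for readout from the memory alone and $\iota=0$ for joint readout. Vectors are rows, inequalities between vectors are entrywise, and $\|\cdot\|$ is the $\ell^1$ norm. Constants in the upper bounds depend only on $\eta,\tau,E_s,\kappa$, and on $n$ when it is fixed.

We discard memory states of probability zero. Since $(Y,Z)$ is irreducible, every remaining triple $(y,z,i)$ has positive probability.

The series $\varphi(s)=\sum_{k\ge1}(qs)^{2k}/[2k(2k-1)]$ gives, for $s,\chi\in[0,1]$,

$$
\tfrac12q^2s^2\le\varphi(s)\le s^2,\qquad\varphi(\chi s)\le\chi^2\varphi(s). \tag{S1.1}
$$

It also shows that $g$ increases from $g(0)=q/\sqrt2$. The function $(T,S)\mapsto T\varphi(yS/T)$ is convex, homogeneous of degree one, and nonincreasing in $T$.

**Rare sampling.** The memory power is nonnegative [4]. Indeed, conditional on the sensor path, the memory is a Markov chain with time-dependent rates. Nonnegative entropy production bounds its mean work over any time interval below by $-\ln n$, so the stationary work rate is at least zero. Hence

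$$
f\le P/E_s,\qquad L\ge\Lambda-O(1), \tag{S1.2}
$$

and we may assume that $f$ is small.

**Balance equations.** Let $W_z$ be the memory generator, and define

$$
\beta_z(i)=z\langle Y\mathbf 1_{Z=z,M=i}\rangle,\qquad\alpha_z=\eta a_z-\beta_z,\qquad j_z=\epsilon(a_z-\eta\beta_z),\qquad\mu_z=j_{-z}.
$$

Thus $j_z$ and $\mu_z$ are the fluxes out of and into sensor value $z$. The master equation gives

$$
\dot a_z=a_zW_z+\mu_z-j_z, \tag{S1.3}
$$

$$
\dot\beta_z=\beta_zW_z-\beta_z+\epsilon(\alpha_z+\alpha_{-z}). \tag{S1.4}
$$

It follows that

$$
\dot\alpha_z=\alpha_z(W_z-f)+[1-\epsilon(1-\eta^2)]\beta_z+\epsilon(1-\eta^2)\beta_{-z}.
$$

For $f\le1$, the linear system for $(\alpha,\beta)$ has nonnegative off-diagonal coefficients and therefore preserves nonnegativity. Start with $Y$ uniform and independent of $(Z,M)$, so that $\beta=0$ and $\alpha\ge0$. Convergence to stationarity shows that the stationary $\alpha$ and $\beta$ are nonnegative. From now on all time derivatives vanish.

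Write $x=(z,i)$, $\bar x=(-z,i)$ and $s_x=\beta_x/a_x$. We have

$$
0\le s_x\le\eta,\qquad j_x\le\epsilon a_x,\qquad\epsilon\alpha_{\bar x}\le\eta\mu_x,\qquad\sum_xa_xs_x=\bar s\equiv\frac{\eta f}{1+f}. \tag{S1.5}
$$

The last identity is the sum of Eq. (S1.4) over all states.

**Information.** Let $\chi_x=a_x/(a_x+a_{\bar x})$. Then

$$
G\le\sum_x\chi_x^{\,\iota}\,a_x\varphi(s_x). \tag{S1.6}
$$

For joint readout this is an equality. For the memory alone, the bias of state $i$ has modulus $|\beta_+(i)-\beta_-(i)|/[a_+(i)+a_-(i)]\le\max_z\chi_{(z,i)}s_{(z,i)}$, and Eq. (S1.1) applies.

**Work.** Let $w_{xx'}$ denote the memory rates between states with the same $z$, and put

$$
\Sigma=\sum_{x\ne x'}a_xw_{xx'}\ln\frac{a_xw_{xx'}}{a_{x'}w_{x'x}}\ge0,\qquad D_x=\mu_x\ln\frac{\mu_x}{\epsilon a_x}-\mu_x+\epsilon a_x\ge0.
$$

Multiplying Eq. (S1.3) by $\ln a_x$ and summing gives the entropy balance $P_m=\Sigma+\sum_x\mu_x\ln(a_{\bar x}/a_x)$. We have $a_{\bar x}\ge\mu_x/\epsilon$ and $\sum_x(\epsilon a_x-\mu_x)=\epsilon\eta\bar s\le f^2$. Therefore

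$$
P_m\ge\Sigma+\sum_xD_x-f^2. \tag{S1.7}
$$

This estimate requires neither a rate cap nor $\eta<1$.

## S2. Why cascades are optimal

Consider a transient chain on $N$ states with generator $Q$ and total exit rates at most $\kappa$. Let its initial vector $\nu\ge0$ have mass at most one. Its occupation times and discounted occupation times are $T=\nu(-Q)^{-1}$ and $S=\nu(1-Q)^{-1}$. We prove that, for $0\le y\le1$,

$$
\sum_iT_i\,\varphi(yS_i/T_i)\le V_N(y). \tag{S2.1}
$$

**Flux representation.** Discard unvisited states and put $\sigma_i=S_i/T_i\in(0,1)$. Add a source with $\sigma=1$ and a sink. The flux from $i$ to $j$ is $\phi_{ij}=T_iQ_{ij}$, and absorption gives the flux to the sink. The source sends $\nu_i$ to state $i$ and $1-\|\nu\|$ to the sink. These fluxes have two properties.

(a) The source emits unit flux. At each state $i$, inflow equals outflow and is at most $\kappa T_i$.

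(b) At each state, $\sum_j\phi_{ji}(\sigma_j-\sigma_i)=S_i$, where the sum includes the source.

The two balance conditions restate $T(-Q)=\nu$ and $S(1-Q)=\nu$.

**Removing backward flux.** Keep $T$ and $S$ fixed. Among all nonnegative fluxes satisfying (a) and (b), with any distribution of the source flux, choose one whose total is smallest. It exists by compactness.

Suppose that $\phi_{ji}>0$ for two states with $\sigma_j\le\sigma_i$. By (b), state $i$ also receives flux from some $l$ with $\sigma_l>\sigma_i$. By (a), it sends flux to some $k$. Choose $p\in(0,1]$ such that $p\sigma_j+(1-p)\sigma_l=\sigma_i$.

For small $\delta>0$, divert flux $p\delta$ from the route $j\to i\to k$ to $j\to k$. Likewise divert $(1-p)\delta$ from $l\to i\to k$ to $l\to k$, and delete any self-loop. Property (a) is preserved. The choice of $p$ preserves (b) at both $i$ and $k$. The total flux falls by at least $\delta$, which is a contradiction.

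The minimizing flux therefore runs strictly downward in $\sigma$. The rates $\phi_{ij}/T_i$ define an acyclic chain with the same $T$ and $S$ and with exit rates at most $\kappa$. Conditional on its sequence of visited states, this chain is a cascade of at most $N$ states with mean lifetimes at least $1/\kappa$. Thus $(T,S)$ is an average of the corresponding vectors of such cascades. Convexity proves Eq. (S2.1).

**Unlimited length.** Let $V_\infty=\sup_NV_N$. For $\kappa<\infty$, the matrix $\Pi=1+Q/\kappa$ is substochastic, and the standard uniformization expansion reads

$$
T=\frac1\kappa\sum_{k\ge0}\nu\Pi^k,\qquad S=\frac1\kappa\sum_{k\ge0}\rho^{k+1}\nu\Pi^k.
$$

Convexity bounds the left side of Eq. (S2.1) by $\kappa^{-1}\sum_{k\ge1}\varphi(y\rho^k)$. Cascades with all $t_k=1/\kappa$ approach this value.

For $\kappa=\infty$, let $y_k$ be the argument of $\varphi$ in Eq. (6), with $y_0=y$. The sum there equals $\sum_k(y_{k-1}-y_k)\Psi'(y_k)$, which is an arbitrary lower Riemann sum for $\Psi(y)$. Hence

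$$
V_\infty(y)=\frac1\kappa\sum_{k\ge1}\varphi(y\rho^k)\quad(\kappa<\infty),\qquad V_\infty(y)=\Psi(y)\quad(\kappa=\infty). \tag{S2.2}
$$

## S3. Upper bound with the exact coefficient

For $2+\iota\le n\le\infty$, put $V=V_{n-1-\iota}(\rho^\iota\eta)$. We show that

$$
G\le[1+o(1)]\,VP/\Lambda \tag{S3.1}
$$

uniformly over admissible memories.

**Costly entrances.** Fix $z$ and omit it from the notation. Let $\delta=L^{-2}$ and $E=\{i:\mu(i)>\delta a(i)\}$. Write $\mu^E$ for the restriction of $\mu$ to $E$. Since $D_x\ge\mu_x[\ln(\delta/\epsilon)-1]$ on $E$, Eq. (S1.7) gives

$$
P_m\ge(L-2\ln L-1)\sum_z\|\mu_z^E\|-f^2. \tag{S3.2}
$$

Let $R=(1-W)^{-1}$, a stochastic matrix. Equations (S1.3) and (S1.5) imply $a(\epsilon-W)\ge\mu$. In particular $a(1-W)\ge a/2$, so $aR\le2a$. Equation (S1.4) gives $\beta(1-W)\le\eta\mu^E+(\delta+\epsilon)a$. Thus

$$
\beta\le\eta\mu^ER+O(\delta)\,a. \tag{S3.3}
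$$

**Reduction to a transient chain.** For fixed finite $n$, choose a state $c$ with $a(c)\ge1/(2n)$, and let $\Omega$ consist of the other states. Since $\|\mu\|\le f$, we have $c\notin E$ for small $f$. In the case $n=\infty$, where the number of states is unrestricted, let $\Omega$ contain all states. Let $W_\Omega$ be the principal submatrix on $\Omega$, and extend vectors on $\Omega$ by zero.

For finite $n$, decomposition at the first visit to $c$ gives

$$
\mu^ER\le\mu^E(1-W_\Omega)^{-1}+\|\mu^E\|R(c,\cdot).
$$

The last term is at most $4nfa$, because $a(c)R(c,\cdot)\le aR\le2a$. It is absent for $n=\infty$.

Put $b=1+\epsilon/\kappa$ and define

$$
T=\mu^E(\epsilon-W_\Omega)^{-1},\qquad S=\mu^E(b+\epsilon-W_\Omega)^{-1}.
$$

The inequality $a(\epsilon-W)\ge\mu$ shows that $S\le T\le a$. The resolvent identity then yields

$$
\mu^E(1-W_\Omega)^{-1}=S+(b+\epsilon-1)S(1-W_\Omega)^{-1}\le S+O(f)\,a.
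$$

Equation (S3.3) becomes $s_i\le\eta S_i/a(i)+O(\delta)$.

If $0\le s'\le s\le1$ and $s-s'=O(\delta)$, then $\varphi(s)-\varphi(s')=O(\delta\ln(1/\delta))\,s$. This follows from $\varphi'(s)=q\operatorname{artanh}(qs)$ by treating $s\le1/2$ and $s>1/2$ separately. Taking $s'=\min(s_i,\eta S_i/a(i))$ and using $T\le a$, we obtain

$$
a(i)\varphi(s_i)\le T_i\varphi(\eta S_i/T_i)+O(\delta\ln(1/\delta))\,\beta(i), \tag{S3.4}
$$

where the first term is zero if $T_i=0$. By Eq. (S1.5), the errors sum to $o(f/L)$.

**Applying the cascade bound.** If $E$ is empty, then $T=0$. Otherwise $T$ and $S$ are $\|\mu^E\|/b$ times the occupation vectors of the transient generator $Q=(W_\Omega-\epsilon)/b$, started from $\mu^E/\|\mu^E\|$. Its exit rates are at most $\kappa$. For joint readout, Eq. (S2.1) bounds the sum of the first terms in Eq. (S3.4) by $\|\mu^E\|V_{n-1}(\eta)$.

For the memory alone, states in $E$ have $\chi_x\le\epsilon a_x/\mu_x\le\epsilon/\delta$. They contribute $O(f^2L^2)$ to Eq. (S1.6). For the other states, delete from each trajectory of $Q$ the time spent in $E$. The result is a transient Markov chain on at most $n-2$ states, with exit rates at most $\kappa$ and unchanged occupation times.

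Given the initial state, which lies in $E$, the first holding time is independent of the subsequent trajectory. Its mean discount factor is at most $\rho$. The original discounted occupation times outside $E$ are therefore at most $\rho$ times the new ones. Equation (S2.1) now gives the bound $\|\mu^E\|V_{n-2}(\rho\eta)$.

For either readout, we conclude that

$$
G\le V\sum_z\|\mu^E_z\|+o(f/L).
$$

Equations (S3.2) and (S1.2) complete the proof of Eq. (S3.1).

## S4. The work needed to measure the age of a record

Let $\mathcal R(L)=1$ if $q\eta<1$, and $\mathcal R(L)=\ln L$ if $q\eta=1$. Uniformly over all finite memories and all rates, we prove

$$
\frac{KP}G\ge\Lambda+2A\sqrt{\Lambda/K}+\frac{3+\iota}2\ln\Lambda-O(\mathcal R(\Lambda)). \tag{S4.1}
$$

### S4.1. Information lost in transitions

Let $H$ be convex and continuously differentiable on $[0,\eta]$, with $H,H'\ge0$. Its Bregman divergence is $B_H(s,t)=H(s)-H(t)-H'(t)(s-t)\ge0$.

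Multiply Eq. (S1.3) by $H(s_x)-s_xH'(s_x)$ and Eq. (S1.4) by $H'(s_x)$, then add and sum over $x$. The generator terms give $-\sum_{x\ne x'}a_xw_{xx'}B_H(s_x,s_{x'})$. By Eq. (S1.5),

$$
-j_x[H(s_x)-s_xH'(s_x)]+\epsilon\alpha_xH'(s_x)\le\epsilon a_xH'(s_x).
$$

Using also $\epsilon\alpha_{\bar x}\le\eta\mu_x$, we find

$$
\begin{aligned}
&\sum_xa_xs_xH'(s_x)+\sum_{x\ne x'}a_xw_{xx'}B_H(s_x,s_{x'})\\
&\qquad\le\sum_x\mu_x[H(s_x)+(\eta-s_x)H'(s_x)]+\epsilon\sum_xa_xH'(s_x).
\end{aligned} \tag{S4.2}
$$

For $H=\Psi$, write $B=B_\Psi$ and denote the second sum on the left by $\mathcal B$. Since $s\Psi'(s)=\varphi(s)$ and $\Psi'(s)\le s$,

$$
\sum_xa_x\varphi(s_x)+\mathcal B\le\sum_x\mu_x[K-B(\eta,s_x)]+f^2. \tag{S4.3}
$$

We will also use $B(s,t)\ge q^2(s-t)^2/4$, which follows from $g^2\ge q^2/2$.

### S4.2. Small losses require dissipation

For small $\theta>0$, define

$$
\bar g=\frac1\theta\int_{\eta-\theta}^\eta g(s)\,ds,\qquad h=\frac{8\bar g\theta}{q^2},\qquad F(s)=\int_0^sg\big(\max(u-h,0)\big)\,du.
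$$

By Eq. (5), $\bar g^2=O(1)$ if $q\eta<1$, and $\bar g^2=O(\ln(1/\theta))$ otherwise. Thus $\theta\le h<\eta$ for small $\theta$. Since $g$ is increasing,

$$
0\le F'\le\bar g,\qquad F(\eta)\ge A-h\bar g. \tag{S4.4}
$$

We claim that, for $u,v>0$ and $s,t\in[0,\eta]$,

$$
2(u-v)[F(s)-F(t)]\le\theta(u-v)\ln\frac uv+\frac{uB(s,t)+vB(t,s)}\theta. \tag{S4.5}
$$

If $|s-t|\le h$, then $F'\le g(\min(s,t))\le g$ between $s$ and $t$. Both divergences are therefore at least $[F(s)-F(t)]^2/2$. The inequality $(u-v)\ln(u/v)\ge2(u-v)^2/(u+v)$, used in Ref. [8], and the arithmetic–geometric mean inequality give the claim. If $|s-t|>h$, the last term of Eq. (S4.5) alone is at least $2(u+v)\bar g|s-t|$, which bounds the left side.

Sum Eq. (S4.5) over edges, with $u=a_xw_{xx'}$, $v=a_{x'}w_{x'x}$, $s=s_x$ and $t=s_{x'}$. By Eq. (S1.3), the left side becomes $2\sum_x(\mu_x-j_x)F(s_x)$. Since $\sum_xj_xF(s_x)\le\epsilon\bar gf$,

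$$
\Sigma+\frac{\mathcal B}{\theta^2}\ge\frac2\theta\sum_x\mu_xF(s_x)-\frac{\bar gf^2}\theta. \tag{S4.6}
$$

### S4.3. Work at entry

Define $\xi(s)=\varphi(s)/\theta^2$ for $\iota=1$, and $\xi(s)=\theta s^2/(\eta-s+\theta)^2$ for $\iota=0$. We show that

$$
\sum_x\left[D_x+\frac{1-\chi_x^{\,\iota}}{\theta^2}a_x\varphi(s_x)\right]\ge\sum_x\mu_x\left[\ln\left(1+\frac{\xi(s_x)}f\right)-2s_x\right]-\frac{f^2}\theta. \tag{S4.7}
$$

Minimization over $a_x$ gives, for any $u\ge0$,

$$
D_x+ua_x\ge\mu_x\ln(1+u/\epsilon). \tag{S4.8}
$$

Let $\iota=1$. If $a_x\le a_{\bar x}$, then $1-\chi_x\ge1/2$, and we apply Eq. (S4.8) with $u=\xi(s_x)/2$. Otherwise $(1-\chi_x)a_x\ge a_{\bar x}/2\ge\mu_x/f$, so the summand on the left of Eq. (S4.7) is at least $\mu_x\xi(s_x)/f$. In both cases it is at least $\mu_x\ln(1+\xi(s_x)/f)$.

Let $\iota=0$. Apply Eq. (S4.2) with $H(0)=0$ and $H'(s)=\theta s/(\eta-s+\theta)^2$. This derivative is increasing, and $H(s)\le s$, $(\eta-s)H'(s)\le s$ and $H'(s)\le s/\theta$. Hence

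$$
\sum_xa_x\xi(s_x)\le2\sum_x\mu_xs_x+f^2/\theta.
$$

Equation (S4.8) with $u=\xi(s_x)$ now proves Eq. (S4.7).

### S4.4. Combined bound

For a constant $C_0$ to be fixed below, define $\Gamma$ and $\theta$ by

$$
K\Gamma(L)=L+2A\sqrt{L/K}+\frac{1+\iota}2\ln L-C_0\mathcal R(L),\qquad\theta=\Gamma^{-1/2}. \tag{S4.9}
$$

Since $K\le1$, we have $L\le L/K\le\Gamma\le2L/K$ for large $L$. Consequently $\bar g^2=O(\mathcal R(L))$, with a constant independent of $C_0$, and

$$
K\Gamma\le L+2A/\theta+(1+\iota)\ln(1/\theta)-C_0\mathcal R(L). \tag{S4.10}
$$

Combining Eqs. (S1.6), (S1.7), (S4.3), (S4.6) and (S4.7) gives

$$
P_m-\Gamma G\ge\sum_x\mu_xU(s_x)-O(f^2L), \tag{S4.11}
$$

where

$$
U(s)=\ln\left(1+\frac{\xi(s)}f\right)-2s+\frac{2F(s)}\theta-\Gamma[K-B(\eta,s)].
$$

The function $U$ does not depend on the network. With $y=(\eta-s)/\theta$, both choices of $\xi$ satisfy

$$
\xi(s)\ge\frac{q^2s^2}{2\theta^{1+\iota}(1+y)^2},\qquad\text{and also}\qquad\Gamma B(\eta,s)\ge\frac{q^2y^2}4.
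$$

We bound $U$ in three ranges.

For $s\le\theta^3$, we use $K-B(\eta,s)=\Psi(s)+(\eta-s)\Psi'(s)\le\eta\Psi'(s)\le s$. This gives $U\ge-3\theta$.

For $\theta^3\le s\le\eta/2$, we have $U\ge L-O(\ln L)-K\Gamma+\Gamma q^2\eta^2/16$. This is positive for large $L$, since $K\Gamma=L+O(\sqrt L)$.

For $s\ge\eta/2$, Eqs. (S4.4) and (S4.10) and $\ln(1+y)\le y$ give

$$
U\ge C_0\mathcal R(L)-O(1)-\frac{16\bar g^2}{q^2}-2(1+\bar g)y+\frac{q^2y^2}4\ge C_0\mathcal R(L)-O(1+\bar g^2).
$$

We fix $C_0$ so large that this is nonnegative.

Because $\sum_x\mu_x\le f$, we have proved the uniform work bound

$$
P_m\ge\Gamma(L)\,G-O(f/\sqrt L). \tag{S4.12}
$$

**Optimizing the sampling rate.** For small $P$, Eqs. (3) and (S4.12) give $\Gamma(L)G\le P-fE_s/2$. Write $f=uP/\Lambda$ and $L_0=\Lambda+\ln\Lambda$, so that $L=L_0-\ln u$. Then

$$
\frac{KP}G\ge K\Gamma(L)\left(1+\frac{uE_s}{2\Lambda}\right).
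$$

On the range (S1.2), the function $K\Gamma$ is increasing, has slope at most 2, and exceeds $\Lambda/2$. For $u\le1$, the right side is at least $K\Gamma(L_0)$. For $u>1$, it is at least

$$
K\Gamma(L_0)-2\ln u+uE_s/4\ge K\Gamma(L_0)-O(1).
$$

Expanding $K\Gamma(L_0)$ proves Eq. (S4.1).

## S5. Two memory states

Here the readout is the memory alone. Label the states $0,1$, and put $r_z=w^z_{01}+w^z_{10}$ and $\pi_z=2a_z(1)$. Define

$$
p=a_++a_-,\qquad\Delta=a_+-a_-,\qquad c=\beta_+-\beta_-,\qquad d_z=\beta_z-\bar sa_z.
$$

**Uniform expansion.** The entries of $d_z$ sum to zero, so $d_zW_z=-r_zd_z$. Subtract $\bar s$ times Eq. (S1.3) from Eq. (S1.4), and use $\epsilon(\eta-\bar s)=\bar s/2$. This gives

$$
(1+r_z)d_z=-\tfrac12z\bar s\Delta-\epsilon(d_++d_-)+z\epsilon\bar s(\Delta-\eta c),\qquad c=\bar s\Delta+d_+-d_-.
$$

These equations first show that $|d_z(i)|=O(f)|\Delta(i)|$, uniformly in the rates. Substituting this estimate back yields

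$$
c(i)=\eta f\Delta(i)[\omega+O(f)],\qquad\omega=\frac12\sum_z\frac{r_z}{1+r_z}. \tag{S5.1}
$$

In particular, both biases $c(i)/p(i)$ are $O(f)$. The quantities in Eq. (9) are $m^2=\sum_i\Delta(i)^2/p(i)\le1$ and $J=2\sum_i\Delta(i)\ln[a_+(i)/a_-(i)]$. Expansion of $\varphi$ gives

$$
G=\tfrac12q^2\eta^2f^2[m^2\omega^2+O(f)]. \tag{S5.2}
$$

The entropy balance gives

$$
P_m=\Sigma+\epsilon\sum_i[\Delta(i)-\eta c(i)]\ln\frac{a_+(i)}{a_-(i)}=\Sigma+\frac{fJ}4[1+O(f)]. \tag{S5.3}
$$

The relative error is uniform because both summands of $J$ are nonnegative. Hence $f\le[1+O(f)]P/(E_s+J/4)$.

Equation (S1.3) also gives $w^z_{01}=r_z\pi_z+O(f)$ and $w^z_{10}=r_z(1-\pi_z)+O(f)$. Thus $r_z\le\kappa/\max(\pi_z,1-\pi_z)+O(f)$. Substitution in Eq. (S5.2) proves $G\le C_2P^2+O(P^3)$.

**Attainment.** Fix $\pi_\pm\in(0,1)$ and finite positive $r_z\le\kappa/\max(\pi_z,1-\pi_z)$. Use the rates $w^z_{01}=r_z\pi_z$ and $w^z_{10}=r_z(1-\pi_z)$. The actual conditional probabilities are $\pi_z+O(f)$, and $\Sigma=O(f^2)$. Equations (S5.2) and (S5.3) show that these memories approach the supremum in Eq. (8).

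**Unbounded rates.** With $u_i=\Delta(i)/p(i)$, we have $J/4=\sum_ip(i)\,u_i\operatorname{artanh}u_i$. The function $u\operatorname{artanh}u$ is convex in $u^2$. Therefore $J/4\ge m\operatorname{artanh}m$, with equality for $\pi_\pm=(1\pm m)/2$. The minimum of $E_s/m+\operatorname{artanh}m$ occurs at $m^2=E_s/(1+E_s)$. This proves Eq. (10).

## S6. Memories that attain the bounds

### S6.1. One logarithm per record

The memory has a waiting state $0$, recording states $1,\dots,N$, and an idle state $*=N+1$. Choose positive numbers $t_k,v_k$ for $0\le k\le N$. Set $t_{N+1}=4/f$ and $r=\min(1,\kappa/2)$. Table S1 lists the rates.

**Table S1.** Transitions of the recording chain.

| Sensor | Transition | Forward rate | Reverse rate |
|---|---|---|---|
| $+1$ | $k\to k+1$, $0\le k\le N$ | $(1+v_k)/t_k$ | $v_k/t_{k+1}$ |
| $-1$ | $*\to0$ | $r$ | $r$ |
| $-1$ | $k\to*$, $1\le k\le N$ | $r$ | $rf^2$ |

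Let $s_0,\dots,s_N$ solve

$$
t_ks_k=(1+v_{k-1})(s_{k-1}-s_k)-v_k(s_k-s_{k+1}), \tag{S6.1}
$$

with $s_{-1}=\eta$, $v_{-1}=0$ and $s_{N+1}=0$. Suppose that $N$ and the numbers $t_k^{\pm1},v_k^{\pm1}$ for $0\le k\le N$ are bounded by a fixed power of $L$. Let $\tilde O$ hide powers of $L$. We show that

$$
G\ge\frac f8\sum_{k=\iota}^Nt_k\varphi(s_k)-\tilde O(f^2), \tag{S6.2}
$$

$$
P_m=\frac f8\left[\ln\frac4{ft_0}+\sum_{k=0}^N\ln\left(1+\frac1{v_k}\right)\right]+\tilde O(f^2). \tag{S6.3}
$$

**Occupations and biases.** Let $Q$ be the restriction of $W_+$ to $\{0,\dots,N\}$, and let $e_k$ be the unit vectors. Direct substitution gives

$$
(t_k)_k(-Q)=e_0+v_Ne_N,\qquad(t_ks_k)_k(1-Q)=\eta e_0.
$$

The second relation is equivalent to Eq. (S6.1). The first shows that the mean absorption time from $0$ is at most $\sum_{k\le N}t_k$. A trajectory from $0$ visits every other state before absorption, so all row sums of $(-Q)^{-1}$ are $\tilde O(1)$.

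On $\{0,\dots,N\}$, Eq. (S1.3) reads

$$
a_+(-Q)=j_--j_++\tfrac14fv_Na_+(*)\,e_N. \tag{S6.4}
$$

Hence $a_+(k)=\tilde O(f)$ and $j_+(k)=\tilde O(f^2)$ for $k\le N$, while $a_+(*)=1/2+\tilde O(f)$. The balance for $z=-1$ then gives $a_-(k)=\tilde O(f^2)$ for $1\le k\le N$. It also gives $a_-(0)-a_-(*)=O(f)$, so $a_-(0)=1/4+\tilde O(f)$.

Since $\sum_x\beta_x\le f$, the right side of Eq. (S6.4) is $(f/8)(e_0+v_Ne_N)+\tilde O(f^2)$. Similarly, Eq. (S1.4) gives $\beta_+(1-Q)=(f\eta/8)e_0+\tilde O(f^2)$. Thus

$$
a_+(k)=\tfrac18ft_k+\tilde O(f^2),\qquad\beta_+(k)=\tfrac18ft_ks_k+\tilde O(f^2).
$$

Each readout state counted in Eq. (S6.2) therefore has probability $ft_k/8+\tilde O(f^2)$ and bias $s_k+\tilde O(f)$. The modulus of continuity of $\varphi$ is $O(\delta\ln(1/\delta))$, and all other states contribute nonnegatively. This proves Eq. (S6.2).

**Work.** For $z=+1$, summing Eq. (S1.3) over the states up to $k$ shows that every edge carries net current $f/8+\tilde O(f^2)$. The affinities telescope to the bracket in Eq. (S6.3). For $z=-1$, the edge $*\leftrightarrow0$ has zero affinity. Each remaining edge has affinity $2L$ and current $\tilde O(f^2)$. This proves Eq. (S6.3).

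### S6.2. A fixed number of states

Take $N=n-2$, fix $t_k>1/\kappa$, and let all $v_k$ equal a small constant $v$. The cap holds when $v$ and $f$ are small. By Eq. (S6.3), the total power is $(f/8)[L+O(1)]$, so the budget permits $f=[8-o(1)]P/\Lambda$. Hence

$$
\liminf_{P\to0}\frac{\Lambda\,G_n^*(P)}P\ge\sum_{k=\iota}^Nt_k\varphi(s_k).
$$

As $v\to0$, Eq. (S6.1) gives $s_k\to\eta\prod_{l=0}^k(1+t_l)^{-1}$. We now optimize the lifetimes, letting $t_0\downarrow1/\kappa$ when $\iota=1$. The right side approaches $V_{n-1-\iota}(\rho^\iota\eta)$, which matches Eq. (S3.1). Taking the supremum over $n$ gives the lower bound for $n=\infty$. Together with Eq. (S2.2) and Section S5, this proves Eq. (1) and its joint-readout counterpart.

### S6.3. A graded chain attains the three-term expansion

Let $\kappa=\infty$, and choose

$$
\theta=\sqrt{K/\Lambda},\qquad d=2\theta/q,\qquad\zeta=\tfrac12\theta^{1+\iota},\qquad N=\lceil\theta^{-2}\rceil,\qquad\Delta=\frac{\eta-d}{N+1}.
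$$

We prescribe the biases $s_k=\eta-d-k\Delta$ for $0\le k\le N+1$. Put $u_0=d-\zeta$ and $u_k=\theta/g(s_k)$ for $1\le k\le N$. Equation (S6.1) then holds with

$$
v_k=\frac{u_k}\Delta,\qquad t_0=\frac\zeta{s_0},\qquad t_k=\frac{\Delta+u_{k-1}-u_k}{s_k}\quad(1\le k\le N). \tag{S6.5}
$$

**Positivity.** We have $u_0\ge3\theta/(2q)>\sqrt2\,\theta/q\ge u_1$. The series $g(s)^2=\sum_{k\ge1}q^{2k}s^{2k-2}/(2k)$ gives $(g^2)'\le q^4/(1-s)$. For $s\le\eta-d$, it follows that

$$
\theta\,|(1/g)'|\le\sqrt2\,q\theta/d\le1/\sqrt2.
$$

Thus $t_ks_k\ge\Delta/4$ for every $k\ge1$. All parameters are positive, and they and their inverses are bounded by a power of $\Lambda$. We will choose $L\sim\Lambda$, so Section S6.1 applies.

**Information.** Using $\varphi(s)=s\Psi'(s)$ and $\Psi'(0)=0$, summation by parts gives

$$
\sum_{k=1}^Nt_k\varphi(s_k)=\Delta\sum_{k=1}^N\Psi'(s_k)+u_0\Psi'(s_1)-\sum_{k=1}^N\frac\theta{g(s_k)}\int_{s_{k+1}}^{s_k}g(s)^2\,ds.
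$$

By monotonicity, the first term is at least $\Psi(s_1)$ and the last sum is at most $A\theta$. For joint readout, state $0$ adds at least $\zeta\Psi'(s_1)$. For either readout, the resulting coefficient of $\Psi'(s_1)$ is at least $\eta-s_1-2\theta^2$. Moreover,

$$
B(\eta,s_1)=\int_{s_1}^\eta(\eta-s)g(s)^2\,ds=O(\theta^2\mathcal R(\Lambda)).
$$

Therefore

$$
\sum_{k=\iota}^Nt_k\varphi(s_k)\ge K-A\theta-O(\theta^2\mathcal R(\Lambda)). \tag{S6.6}
$$

**Power.** We have

$$
\sum_{k=0}^N\ln\left(1+\frac1{v_k}\right)\le\frac\Delta{u_0}+\frac\Delta\theta\sum_{k=1}^Ng(s_k)\le\frac A\theta+O(1).
$$

By Eq. (S6.3), the total power is at most $(f/8)[L+A/\theta+(1+\iota)\ln(1/\theta)+O(1)]$. Choose $f=8P/\mathcal W$, where

$$
\mathcal W=\Lambda+\frac A\theta+\frac{3+\iota}2\ln\Lambda+C.
$$

Then $L=\Lambda+\ln\Lambda-\ln8+o(1)$, and the budget holds for a sufficiently large constant $C$. Equations (S6.2) and (S6.6) give

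$$
\frac{KP}G\le\frac{\mathcal W}{1-A\theta/K-O(\theta^2\mathcal R(\Lambda))}=\Lambda+2A\sqrt{\Lambda/K}+\frac{3+\iota}2\ln\Lambda+O(\mathcal R(\Lambda)).
$$

This matches Eq. (S4.1) and proves Eq. (2), including its versions for joint readout and for $q\eta=1$.

## S7. Domain of validity

The results concern finite-state memories driven only by the held sensor value, with the work accounting of Eq. (3). The parameters $\eta,\tau,\kappa$ and $E_s>0$ are fixed as $P\to0$. The bound (S4.1) holds for every such memory, but the construction attaining it uses a growing number of states and growing rates. For fixed $n$ or finite $\kappa$, we determine only the leading term. For $\eta=1$ and $\tau=0$, we determine the first two terms of Eq. (2), but not the coefficient of $\ln\Lambda$.
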